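\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=23mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\MTP}{\mathrm{MTP}_2}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Bernoullicity and localization for $\MTP$ random surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ergodic gradient Gibbs measures of integer-valued surfaces on
$\Z^d$, $d\ge2$, in two totally positive settings: bounded increments with a
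finite-range submodular interaction and non-extreme slope, and finite convex
nearest-neighbour potentials with a moment condition. We prove that such a
measure is Bernoulli if and only if it is delocalized or has integer slope.
In the remaining case it is a function of an i.i.d.\ field and an independent
rotation by the slope. In particular, every ergodic Gibbs measure of square
ice with non-extreme slope is Bernoulli.
\end{abstract}

\maketitle

\section{Main results}\label{sec:main}

Let $d\ge2$. For $\varphi:\Z^d\to\Z$, write
\[
\nabla_i\varphi(x)=\varphi(x+e_i)-\varphi(x),
\qquad
(T^v\varphi)(x)=\varphi(x+v).
\]
A function $\Phi$ of $\varphi$ is submodular if
\[
\Phi(\varphi\vee\varphi')+\Phi(\varphi\wedge\varphi')
\le\Phi(\varphi)+\Phi(\varphi').
\]
We consider a set $\Omega$ of height functions and a formal Hamiltonian $H$ of
one of two kinds.
\begin{enumerate}
\item[(A)] $\Omega$ consists of the functions with all
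$\nabla_i\varphi(x)\in\{0,\dots,K\}$, and $H=\sum_x\Phi\circ T^x$. Here
$\Phi:\Omega\to\R$ is submodular and depends on finitely many increments.
\item[(B)] $\Omega$ consists of all functions, and
$H=\sum_{x,i}V_i(\nabla_i\varphi(x))$. Here $V_i:\Z\to[0,\infty)$ is convex and
$V_i(t)\to\infty$ as $|t|\to\infty$.
\end{enumerate}
For finite $\Lambda\subset\Z^d$, let $H_\Lambda$ be the sum of the terms that
involve a site of $\Lambda$. For $\alpha\in\Omega$, set
\[
F_\Lambda(\alpha)=-\log\sum_\psi e^{-H_\Lambda(\psi)},
\qquad
\gamma_\Lambda^\alpha(\psi)=e^{F_\Lambda(\alpha)-H_\Lambda(\psi)},
\]
where $\psi$ runs over the elements of $\Omega$ equal to $\alpha$ off $\Lambda$.
Every term of $H$ is submodular, so the laws $\gamma_\Lambda^\alpha$ are
multivariate totally positive of order two ($\MTP$).
\smallskip

A gradient Gibbs measure is a law of $\nabla\varphi$ that is preserved when
$\varphi$ is resampled from $\gamma_\Lambda^\varphi$, for every finite $\Lambda$.
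We call such a measure $\nu$ a \emph{phase} if it is stationary and ergodic under
$\Z^d$, and
\begin{align*}
0<\E\,\nabla_i\varphi(0)<K
&\qquad\text{for all $i$, in case (A)},\\
\E\,V_i(\nabla_i\varphi(0)\pm1)<\infty
&\qquad\text{for all $i$, in case (B)}.
\end{align*}
Its slope is $u=(\E\,\nabla_i\varphi(0))_{i\le d}$. The phase is
\emph{localized} if the family
\[
\varphi(x)-\varphi(0)-u\cdot x,\qquad x\in\Z^d,
\]
is tight, and \emph{delocalized} otherwise. It is \emph{Bernoulli} if
$\nabla\varphi$ is isomorphic to an i.i.d.\ field. Let $G_u$ be the closed
subgroup of $\R/\Z$ generated by $u_1,\dots,u_d$.

\begin{theorem}\label{thm:main}
Let $\nu$ be a phase of slope $u$, in case \textup{(A)} or \textup{(B)}.
\begin{enumerate}
\item[(a)] If $\nu$ is delocalized, then it is Bernoulli. It is also tail
trivial, and it is the only phase of slope $u$.
\item[(b)] If $\nu$ is localized, then there is a function $\chi$ of
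$\nabla\varphi$, uniformly distributed on $G_u$, such that
\[
\chi\circ T^v=\chi+u\cdot v.
\]
On a larger probability space, $\nabla\varphi$ is a translation-equivariant
function of $\chi$ and of an i.i.d.\ field independent of $\chi$.
\end{enumerate}
In particular, $\nu$ is Bernoulli if and only if it is delocalized or
$u\in\Z^d$.
\end{theorem}

There is no restriction on the temperature, and no decay of correlations is
assumed.
\smallskip

After an affine change of heights, case (A) contains uniform Lipschitz functions
and uniform graph homomorphisms $\Z^d\to\Z$. It also contains the six-vertex
model with positive weights $c\ge\max\{a,b\}$. For this, take $d=2$, $K=1$, and
\[
\Phi(\varphi)=\log\frac ca\,\bigl|\varphi(e_1+e_2)-\varphi(0)-1\bigr|
+\log\frac cb\,\bigl|\varphi(e_1)-\varphi(e_2)\bigr|.
\]
Square ice is the case $a=b=c$. Case (B) contains the solid-on-solid model
$V_i(t)=\beta|t|$ and the integer-valued Gaussian free field $V_i(t)=\beta t^2$.
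Thus their phases of slope zero are Bernoulli for every $\beta>0$ and every
$d\ge2$.
\smallskip

The theorem does not decide which phases are localized. For planar
nearest-neighbour models in case (A), a theorem of Sheffield~\cite{Sheffield}
excludes localization at non-integer slopes, and we obtain the following.

\begin{corollary}\label{cor:planar}
In case \textup{(A)}, let $d=2$ and
$\Phi(\varphi)=V_1(\nabla_1\varphi(0))+V_2(\nabla_2\varphi(0))$, with $V_1,V_2$
convex on $\{0,\dots,K\}$. Then every phase is Bernoulli. This applies to square
ice and to uniform Lipschitz functions on $\Z^2$, at every non-extreme slope.
\end{corollary}

Extreme slopes must be excluded. In case (A) with $d=2$, a function of $x_2$
alone admits no finite modification. Hence every ergodic sequence of increments
defines an ergodic gradient Gibbs measure with $u_1=0$.
\smallskip

Bernoullicity of the maximal and minimal states of Ising and random-cluster
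models is classical; see~\cite{Adams,HJL}. A surface has no maximal state from
which to start a monotone limit. Ray and Spinka proved Bernoullicity for uniform
proper $3$-colourings of $\Z^2$, hence for flat square ice~\cite{RS1}, and
constructed codings for the flat six-vertex model at large $c$~\cite{RS2}. For
nearest-neighbour potentials, uniqueness and tail triviality of rough phases and
the height offset $\chi$ go back to Sheffield~\cite{Sheffield}. For more general
monotone interactions, Lammers and Tassy~\cite{LT} proved strict convexity of
the surface tension. Localization of sloped surfaces in $d\ge3$ is studied
in~\cite{AGP}. The main new assertions of Theorem~\ref{thm:main} are
Bernoullicity in (a) and the representation in (b).
\smallskip

Our starting point is Smirnov's inequality~\cite{Smirnov}, which bounds the sum
of the fully conditioned covariances of an $\MTP$ law on $\{0,1\}^n$ by $n/2$.
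These covariances measure the local slack in the $\MTP$ inequality. We do not
use that inequality, but we also bound a sum of local slacks. For two coupled
surfaces of equal slope, the sum turns out to be of smaller order than the
volume. It follows that the two surfaces locally \emph{interlace}:
\[
\varphi'+c\le\varphi\le\varphi'+c+1\qquad\text{for some }c\in\Z.
\]
This is proved in \S\S\,\ref{sec:samplers}--\ref{sec:interlace}. In
\S\,\ref{sec:circle} we deduce that every phase is a function of i.i.d.\ noise
and one angle. In \S\,\ref{sec:loc} we determine when the angle can be removed.
\smallskip

We shall use three results from the ergodic theory of $\Z^d$-actions.
\begin{enumerate}
\item[(E1)] A factor of an i.i.d.\ field is Bernoulli~\cite{OW}.
\item[(E2)] Suppose that an ergodic system is generated by a factor $\xi$ and a
variable $\theta\in\R/\Z$, and that each $\theta\circ T^v-\theta$ is a function
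of $\xi$. Then the system is a group extension of $\xi$ by a closed subgroup of
$\R/\Z$ with its Haar measure~\cite[Chapter~3]{Glasner}.
\item[(E3)] A weakly mixing compact group extension of a Bernoulli system, of
finite or infinite entropy, is Bernoulli. This is due to Rudolph~\cite{Rudolph}
for $\Z$ and to Kammeyer~\cite{Kammeyer} for $\Z^d$.
\end{enumerate}

\medskip
\noindent\textbf{Sources of ideas.}
Lemma~\ref{lem:layers} belongs to the theory of L-convex
functions~\cite{Murota}. Lemma~\ref{lem:entropy} is a variant of the entropy
inequalities in~\cite{GRST}, which treat maxima and minima, and the rounded
midpoints of~\cite{KL}. The construction in \S\,\ref{sec:circle} is a form of
coupling from the past, as in~\cite{HJL}. An angle that the noise fails to
determine is familiar from Tsirelson's equation~\cite{Yor}.

\section{Monotone samplers}\label{sec:samplers}

Distances are in the maximum norm, and $\Lambda_n=[-n,n]^d\cap\Z^d$. Fix $r\ge1$
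such that each term of $H$ involves a set of diameter at most $r$. Let
$\partial\Lambda$ be the set of sites outside $\Lambda$ within distance $r$ of
it. We write $\osc_Wf=\sup_Wf-\inf_Wf$, and $\Ent$ for Shannon entropy.
\smallskip

Let $\Lambda$ be finite, with an ordering, and let $(U_x)_{x\in\Lambda}$ be
independent and uniform on $(0,1)$. For $\alpha\in\Omega$, define $S\alpha$ as
follows. Off $\Lambda$ it equals $\alpha$. The sites $x\in\Lambda$ are visited in
order, and $S\alpha(x)$ is the $U_x$-quantile of the height at $x$ under
$\gamma_\Lambda^\alpha$, given the heights already chosen. Then:
\[
S\alpha\sim\gamma_\Lambda^\alpha,
\qquad
S(\alpha+c)=S\alpha+c.
\]
The same variables $U_x$ are used for all $\alpha$. On $\Lambda$, the result
depends on $\alpha$ only through its values on $\partial\Lambda$. In case (B) the
potentials grow at least linearly, so these finite-volume laws have exponential
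tails.

\begin{lemma}\label{lem:mono}
Let $\alpha\le\beta$ on $\partial\Lambda$. Let $P,Q$ be the laws of the height at
$x\in\Lambda$ under $\gamma_\Lambda^\alpha$ and $\gamma_\Lambda^\beta$. Then:
\begin{enumerate}
\item[(i)] $S\alpha\le S\beta$ on $\Lambda$;
\item[(ii)] if $P(-\infty,k]=Q(-\infty,k]\in(0,1)$ for some $k$, then $P=Q$;
\item[(iii)] $P$ is log-concave, and its support is an interval.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $\alpha$ by $\alpha\wedge\beta$, assume $\alpha\le\beta$ everywhere.
Submodularity gives
\[
\gamma_\Lambda^\alpha(\psi)\,\gamma_\Lambda^\beta(\psi')
\le
\gamma_\Lambda^\alpha(\psi\wedge\psi')\,\gamma_\Lambda^\beta(\psi\vee\psi').
\]
Such an inequality passes to marginals, by the four functions
theorem~\cite{AD,KR}. Hence:
\begin{equation}\label{eq:lr}
P(j)Q(i)\le P(i)Q(j)\qquad(i<j).
\end{equation}
Summing over $i\le k<j$ gives $Q(-\infty,k]\le P(-\infty,k]$. Applying this at
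each step of the sampler proves (i). Under the hypothesis of (ii), all the
summed inequalities are equalities. Summing them over $j$ alone, or over $i$
alone, gives $P=Q$. For (iii), take $\beta=\alpha+1$ in \eqref{eq:lr}.
\end{proof}

In particular, for integers $c\le c'$,
\begin{equation}\label{eq:max}
c\le\alpha-\beta\le c'\ \text{ on }\partial\Lambda
\quad\Longrightarrow\quad
c\le S\alpha-S\beta\le c'\ \text{ on }\Lambda.
\end{equation}

We shall need to exchange two surfaces at many levels at once. For $I\subset\Z$,
define $g_I:\Z\to\Z$ by
\[
g_I(0)=0,\qquad g_I(t)-g_I(t-1)=\mathbf 1_I(t).
\]
For integer-valued functions $f,f'$, set
\[
f_I=f'+g_I(f-f').
\]
The values of $f_I$ lie between those of $f$ and $f'$, and the same holds for its
increments. Also $f_I+f_{I^c}=f+f'$. For $I=\{1,2,\dots\}$ we obtain
$f_I=f\vee f'$ and $f_{I^c}=f\wedge f'$.

\begin{lemma}\label{lem:layers}
Let $\mathcal L$ be a set of bounded integer-valued functions, closed under
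adding integer constants and under the operations $(f,f')\mapsto f_I$. Let
$\Psi:\mathcal L\to\R$ be submodular and invariant under adding constants. Then:
\[
\Psi(f_I)+\Psi(f_{I^c})\le\Psi(f)+\Psi(f').
\]
\end{lemma}

\begin{proof}
Set $s_c=\mathbf 1\{f-f'\ge c\}$. Adding a new element $c$ to $I$ changes $f_I$
by $s_c$ and a constant. Hence $\Psi(f_I)$ depends only on the intersection of
$I$ with a finite interval. For $c<c'$ we have $s_c\ge s_{c'}$, so
\[
(s_c+s_{c'})\wedge1=s_c,
\qquad
(s_c+s_{c'})\vee1=1+s_{c'}.
\]
For $c,c'\notin I$, submodularity therefore gives
\[
\Psi(f_I+s_c)+\Psi(f_I+s_{c'})\le\Psi(f_I+s_c+s_{c'})+\Psi(f_I).
\]
Thus $I\mapsto\Psi(f_I)$ is a supermodular set function. Since $f_\Z=f$ and
$f_\varnothing=f'$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:entropy}
Fix $\alpha,\beta\in\Omega$, and let $\varphi=S\alpha$, $\varphi'=S\beta$. For
every initial segment $A$ of the ordering and every $I\subset\Z$,
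\[
\Ent(\varphi_I|_A)+\Ent(\varphi_{I^c}|_A)
\ge\Ent(\varphi|_A)+\Ent(\varphi'|_A).
\]
\end{lemma}

\begin{proof}
Regard a nondecreasing function $q:(0,1)\to\Z$ as a random variable. With
$a_k=|\{q\le k\}|$,
\[
-\Ent(q)=\sum_k(a_k-a_{k-1})\log(a_k-a_{k-1}).
\]
Maxima of functions $q$ correspond to minima of sequences $(a_k)$, and
conversely. A convex function of a difference is submodular. Hence $-\Ent$ is
submodular, and Lemma~\ref{lem:layers} gives, for bounded $q,q'$,
\begin{equation}\label{eq:quantile}
\Ent(q_I)+\Ent(q_{I^c})\ge\Ent(q)+\Ent(q').
\end{equation}
Entropy is continuous under weak convergence of laws on $\Z$ with bounded first
moments. By truncation, \eqref{eq:quantile} holds for integrable $q,q'$.

Given the earlier uniform variables, the heights $\varphi(x),\varphi'(x)$ are
nondecreasing functions $q^x,q'^x$ of $U_x$, and $\varphi_I(x)=q^x_I(U_x)$. The
chain rule gives
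\[
\Ent(\varphi|_A)=\sum_{x\in A}\E\,\Ent(q^x),
\qquad
\Ent(\varphi_I|_A)\ge\sum_{x\in A}\E\,\Ent(q^x_I),
\]
and likewise for $\varphi'$ and $\varphi_{I^c}$. The inequality holds because the
earlier uniform variables determine the earlier values of $\varphi_I$. Now sum
\eqref{eq:quantile} over $x\in A$.
\end{proof}

For a random $\psi\in\Omega$ equal to a fixed $\alpha$ off $\Lambda$, define the
free energy
\begin{equation}\label{eq:var}
\mathcal G(\psi)=\E H_\Lambda(\psi)-\Ent(\psi)
=F_\Lambda(\alpha)+
D_{\mathrm{KL}}\bigl(\operatorname{law}\psi\,\|\,\gamma_\Lambda^\alpha\bigr).
\end{equation}
By Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:sub}
F_\Lambda(\alpha\vee\beta)+F_\Lambda(\alpha\wedge\beta)
\le\mathcal G(S\alpha\vee S\beta)+\mathcal G(S\alpha\wedge S\beta)
\le F_\Lambda(\alpha)+F_\Lambda(\beta).
\end{equation}
In particular, $F_\Lambda$ is submodular. We now examine the case of equality.
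\smallskip

Let $W\subset\Lambda$ be a box with at least two sites. We call $\alpha$
\emph{flexible on $W$} if, for all neighbours $x,y\in W$, the function
\[
h_{xy}(k)=\gamma_\Lambda^\alpha\bigl[\psi(x)\mid\psi(y)=k\bigr]
\]
is nonconstant on the support of $\psi(y)$. This function is nondecreasing by
Lemma~\ref{lem:mono}. Thus flexibility means that neighbouring heights in $W$
have positive covariance.

\begin{lemma}\label{lem:equality}
Let $\alpha,\beta$ be flexible on $W$, and suppose that
\[
F_\Lambda(\alpha\vee\beta)+F_\Lambda(\alpha\wedge\beta)
=F_\Lambda(\alpha)+F_\Lambda(\beta).
\]
Then, for every ordering, either $S\alpha\ge S\beta$ on $W$ almost surely, or
$S\alpha\le S\beta$ on $W$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{eq:var} and \eqref{eq:sub}, for every ordering,
\begin{equation}\label{eq:maxlaw}
S\alpha\vee S\beta\sim\gamma_\Lambda^{\alpha\vee\beta}.
\end{equation}
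Let $P_x,Q_x,R_x$ be the distribution functions of the height at $x$ under the
boundary conditions $\alpha,\beta,\alpha\vee\beta$. Fix $x\in W$ and put it first
in the ordering. Then \eqref{eq:maxlaw} gives $R_x=\min\{P_x,Q_x\}$. Neither
$P_x$ nor $Q_x$ is degenerate, so $R_x(k)\in(0,1)$ for some $k$. By symmetry,
assume that $R_x(k)=P_x(k)$. Lemma~\ref{lem:mono}(ii) gives $R_x=P_x$.

Let $y\in W$ be a neighbour of $x$, and suppose that $R_y\ne P_y$. By
Lemma~\ref{lem:mono}, we have $R_y\le P_y$, strictly wherever $0<P_y<1$. Extend
$h_{xy}$ from the support of $P_y$ to $\Z$ by its endpoint values. Monotonicity
in the boundary condition gives the first inequality in
\[
\gamma_\Lambda^{\alpha\vee\beta}[\psi(x)]
\ge\int h_{xy}\,dR_y
>\int h_{xy}\,dP_y
=\gamma_\Lambda^\alpha[\psi(x)].
\]
The second holds because $h_{xy}$ is nondecreasing and nonconstant. This
contradicts $R_x=P_x$.

Since $W$ is connected, $R_y=P_y$ for all $y\in W$. By \eqref{eq:maxlaw}, for
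every ordering the functions $S\alpha\vee S\beta$ and $S\alpha$ have equal means
on $W$. Hence they coincide on $W$ almost surely.
\end{proof}

\section{From total positivity to interlacing}\label{sec:interlace}

We write $\alpha\sim\nu$ if $\nabla\alpha$ has law $\nu$. For a phase $\nu$ of
slope $u$,
\begin{equation}\label{eq:lln}
\E\,|\alpha(x)-\alpha(0)-u\cdot x|=o(|x|).
\end{equation}
Indeed, $(\alpha(ne_i)-\alpha(0))/n$ converges in $L^1$ by the ergodic theorem.
A unit translation changes this quotient by $O(1/n)$ in $L^1$. The limit is
therefore invariant, and equals $u_i$. Adding the coordinate directions gives
\eqref{eq:lln}.

\begin{lemma}\label{lem:env}
Let $\nu$ be a phase, $\alpha\sim\nu$, and $\Lambda=\Lambda_R$. There are
$\alpha^-\le\alpha\le\alpha^+$ in $\Omega$, determined by $\alpha$ and equal to
it off $\Lambda$, such that
\begin{equation}\label{eq:env}
|\alpha^\pm(x)-\alpha(x)|\ge\kappa\dist(x,\Lambda^c)-\rho_R
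\qquad(x\in\Lambda).
\end{equation}
Here $\kappa>0$ is a constant, and $\rho_R/R\to0$ in probability. Moreover, for
fixed $\varepsilon\in(0,1)$, the probability that $\alpha$ is flexible on
$\Lambda_{(1-\varepsilon)R}$ tends to $1$.
\end{lemma}

\begin{proof}
In case (A), let $\ell(v)=K\sum_i\max\{v_i,0\}$, and set
\[
\alpha^+(x)=\min_{y\notin\Lambda}\bigl(\alpha(y)+\ell(x-y)\bigr),
\qquad
\alpha^-(x)=\max_{y\notin\Lambda}\bigl(\alpha(y)-\ell(y-x)\bigr).
\]
These are the largest and smallest extensions of $\alpha|_{\Lambda^c}$. The
function $\ell$ is additive along shortest lattice paths, so for $x\in\Lambda$
the extrema are attained in $\Lambda_{R+1}$. We have
$\ell(v)-u\cdot v\ge\kappa|v|$, where $\kappa=\min_i\min\{u_i,K-u_i\}$. Thus
\eqref{eq:env} holds with
\[
\rho_R=\osc_{\Lambda_{R+1}}\bigl(\alpha(x)-u\cdot x\bigr).
\]
Since $\alpha$ is Lipschitz, \eqref{eq:lln} applied on a finite grid gives
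$\rho_R/R\to0$ in probability. The values $h_{xy}(k)-k$ lie in an interval of
length $K$. Hence $h_{xy}$ is nonconstant once $\alpha^+(y)-\alpha^-(y)>K$, and
the flexibility claim follows.

In case (B), set $\alpha^\pm(x)=\alpha(x)\pm\dist(x,\Lambda^c)$. Here every
$\alpha$ is flexible. Indeed, no $V_i$ is affine. Raising $\psi(y)$ therefore
changes the law of $\psi(x)$ given all other heights, and so strictly raises its
mean. Couple the conditions $\psi(y)=k$ and $\psi(y)=k+1$ by the sampler, with
$x$ last. This gives $h_{xy}(k+1)>h_{xy}(k)$.
\end{proof}

The next lemma allows us to restore the boundary condition of a surface.

\begin{lemma}\label{lem:glue}
Let $\nu$ be a phase and $\Lambda=\Lambda_R$. Let $\alpha\sim\nu$, and let
$\psi\in\Omega$ be random. Suppose that $\alpha$ and $\psi|_{\Lambda^c}$ are
measurable with respect to a $\sigma$-field $\mathcal A$. Suppose also that
\[
\E|\psi(x)-\alpha(x)|=o(R),\qquad\E|\nabla\psi|=O(1),
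\]
uniformly over the sites of $\Lambda$ and the edges meeting $\Lambda$. Then:
\[
\E F_\Lambda(\alpha)\le\E\,\mathcal G(\psi\mid\mathcal A)+o(|\Lambda|).
\]
The error depends only on the model, $\nu$, and the two assumed bounds.
\end{lemma}

\begin{proof}
Set $\hat\psi=(\psi\vee\alpha^-)\wedge\alpha^+$. It equals $\alpha$ off
$\Lambda$, so \eqref{eq:var} gives
$F_\Lambda(\alpha)\le\mathcal G(\hat\psi\mid\mathcal A)$. By \eqref{eq:env} and
Markov's inequality, the expected number of sites of $\Lambda$ with
$\hat\psi\ne\psi$ is $o(|\Lambda|)$. The same is then true of the number of
terms of $H_\Lambda$ that change.

In case (A) these terms are bounded. In case (B), on each edge,
\[
V_i(\nabla_i\hat\psi)\le V_i(\nabla_i\psi)
+V_i(\nabla_i\alpha+1)+V_i(\nabla_i\alpha-1),
\]
and the last two terms are uniformly integrable by stationarity. In both cases,
\[
\E H_\Lambda(\hat\psi)\le\E H_\Lambda(\psi)+o(|\Lambda|).
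\]

Given $\mathcal A$, the function $\psi$ is determined by $\hat\psi$ and the
integers $\nabla\psi-\nabla\hat\psi$ on the edges meeting $\Lambda$. The average
of the laws of these integers has bounded first moment and converges to the
point mass at $0$. Its entropy therefore tends to $0$. Subadditivity and
concavity of entropy give
\[
\Ent(\psi\mid\mathcal A)\le\Ent(\hat\psi\mid\mathcal A)+o(|\Lambda|).
\]
The last two displays prove the lemma.
\end{proof}

\begin{proposition}\label{prop:interlace}
Let $\nu,\nu'$ be phases of the same slope, and let $w,\varepsilon>0$. There are
$R\ge1$ and an ordering of $\Lambda=\Lambda_R$ with the following property. Let
$(\alpha,\beta)$ be any coupling of $\nu,\nu'$. Let $x$ be uniform in $\Lambda$,
with $x$, $U$ and $(\alpha,\beta)$ independent. Then:
\[
\PP\Bigl(x+\Lambda_w\subset\Lambda\ \text{ and }\
\osc_{x+\Lambda_w}(S\alpha-S\beta)\le1\Bigr)\ge1-\varepsilon.
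\]
\end{proposition}

\begin{proof}
We obtain the bound $1-C_d\varepsilon$ for small $\varepsilon$, which suffices.
Choose $L\ge(w+r)/\varepsilon$, and then an integer $N$, so that under each of
$\nu,\nu'$ the following hold with probability at least $1-\varepsilon$:
\begin{equation}\label{eq:good}
\alpha\text{ is flexible on }\Lambda_{(1-\varepsilon)L}\subset\Lambda_L,
\qquad
\osc_{\partial\Lambda_L}\alpha\le N/2.
\end{equation}
Place a maximal grid of translates $B_j$ of $\Lambda_L$ in $\Lambda$, with
adjacent boxes at distance $r+1$. Let $W_j\subset B_j$ be the corresponding
translates of $\Lambda_{(1-\varepsilon)L}$. Order $\Lambda$ so that
$A=\Lambda\setminus\bigcup_jB_j$ comes first. We keep $L,N$ fixed and let
$R\to\infty$. All estimates below use only the marginals of the coupling.

Choose additive constants so that $\alpha$ and $\beta$ agree at $(R+1)e_1$. Set
\[
\varphi=S\alpha,\qquad\varphi'=S\beta,\qquad D=\varphi-\varphi'.
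\]
The Gibbs property gives $\varphi\sim\nu$ and $\varphi'\sim\nu'$. For
$I\subset\Z$, define the slack
\[
\sigma_j(I)=F_{B_j}(\varphi)+F_{B_j}(\varphi')
-F_{B_j}(\varphi_I)-F_{B_j}(\varphi_{I^c}).
\]
It is nonnegative by Lemma~\ref{lem:layers}. We claim that
\begin{equation}\label{eq:budget}
\sum_j\E\,\sigma_j(I)=o(|\Lambda|).
\end{equation}

Let $\psi^I$ equal $\varphi_I$ off $\bigcup_jB_j$. In each $B_j$, fill it by the
sampler of $B_j$, with the given ordering and uniform variables. Thus
$\psi^\Z=\varphi$ and $\psi^\varnothing=\varphi'$. Let $H^0$ be the sum of the
terms of $H_\Lambda$ that meet no $B_j$. Conditionally on $(\alpha,\beta)$,
\[
\mathcal G(\psi^I)
=\E\Bigl[H^0(\varphi_I)+\sum_jF_{B_j}(\varphi_I)\Bigr]-\Ent(\varphi_I|_A).
\]
Apply Lemma~\ref{lem:layers} to $H^0$ and Lemma~\ref{lem:entropy} to the last
term. Still conditionally, we obtain:
\begin{equation}\label{eq:gain}
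\mathcal G(\psi^I)+\mathcal G(\psi^{I^c})
\le F_\Lambda(\alpha)+F_\Lambda(\beta)-\sum_j\E\,\sigma_j(I).
\end{equation}
The values and increments of $\varphi_I$ lie between those of $\varphi$ and
$\varphi'$. Comparing $\psi^I$ with $\varphi'$ by \eqref{eq:max}, we also have
\[
|\psi^I-\varphi_I|\le\osc_{B_j\cup\partial B_j}D\qquad\text{on }B_j.
\]
The right side has bounded expectation. Together with \eqref{eq:lln}, this shows
that Lemma~\ref{lem:glue} applies to $(\psi^I,\alpha)$, with $\mathcal A$
generated by $(\alpha,\beta)$. It applies in the same way to
$(\psi^{I^c},\beta)$. Taking expectations in \eqref{eq:gain} now gives
\eqref{eq:budget}.

We apply \eqref{eq:budget} to the $2N$ distinct sets
\[
I_c=c+\{1,\dots,N\}+2N\Z.
\]
Call $j$ good if $\varphi$ and $\varphi'$ both satisfy \eqref{eq:good},
translated to $B_j$. Let $j$ be good, and let $c$ lie between the minimum and
the maximum of $D$ on $\partial B_j$. Then $|D-c|\le N$ on $\partial B_j$. Up to
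additive constants,
\[
\varphi_{I_c}=\varphi\vee(\varphi'+c),
\qquad
\varphi_{\Z\setminus I_c}=\varphi\wedge(\varphi'+c)
\qquad\text{on }\partial B_j.
\]
Thus $\sigma_j(I_c)$ is the slack in the submodular inequality for $F_{B_j}$ at
the pair $(\varphi,\varphi'+c)$. There are finitely many such pairs on
$\partial B_j$, up to a common constant. Hence this slack is either $0$ or at
least some $\delta=\delta(L,N)>0$. For every other $c$ the pair is ordered on
$\partial B_j$, and its slack is $0$.

By \eqref{eq:budget}, the expected proportion of indices $j$ that are good and
have positive slack for some $c$ tends to $0$. Consider any other good $j$, and
condition on the heights off $\bigcup_iB_i$. Lemma~\ref{lem:equality} shows
that, for every $c\in\Z$, either $D\ge c$ on $W_j$ or $D\le c$ on $W_j$. Hence
$\osc_{W_j}D\le1$.

Each $j$ is good with probability at least $1-2\varepsilon$. For large $R$, the
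box $x+\Lambda_w$ lies in some $W_j$ with probability $1-O_d(\varepsilon)$. This
completes the proof.
\end{proof}

\section{From interlacing to a circle extension}\label{sec:circle}

Fix a phase $\nu$. We construct a sequence of sweeps, each of which resamples a
positive proportion of the lattice. Choose $R_k$ and an ordering of
$\Lambda_{R_k}$ inductively by Proposition~\ref{prop:interlace}, with
$\nu'=\nu$ and
\[
\varepsilon_k=2^{-k},\qquad w_k=k+\sum_{j<k}(2R_j+r).
\]
Let $\xi_1,\xi_2,\dots$ be independent i.i.d.\ fields. At each site, $\xi_k$
consists of a uniform variable and an independent mark, present with probability
$1/|\Lambda_{2R_k+r}|$. Keep a marked site $z$ if there is no other mark within
distance $2R_k+r$. The sweep $\Sigma_k$ applies the sampler in $z+\Lambda_{R_k}$
for every kept $z$.

No term of $H$ meets two of these boxes. Thus $\Sigma_k$ is well defined,
equivariant, and preserves $\nu$. The probability that its boxes cover the
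origin is bounded below, uniformly in $k$.
\smallskip

By Kolmogorov's extension theorem, there is a jointly stationary sequence of
gradient fields $\eta_k\sim\nu$, $k\ge0$, such that
\[
\eta_{k-1}=\Sigma_k\eta_k,
\qquad
\eta_k\text{ is independent of }(\xi_1,\dots,\xi_k).
\]
Set $\xi=(\xi_k)_{k\ge1}$ and $\eta=\eta_0$. The field $\xi$ is i.i.d. The system
$(\xi,\eta)$ is a factor of the inverse limit of the systems
$(\eta_k,\xi_1,\dots,\xi_k)$. Hence it is ergodic, and it is mixing if $\nu$ is
mixing.
\smallskip

Let $(\eta'_k)$ be a copy of $(\eta_k)$, conditionally independent given $\xi$.
Write $\eta=\nabla\varphi$ and $\eta'=\eta'_0=\nabla\varphi'$.

\begin{lemma}\label{lem:global}
Almost surely, $\osc_{\Z^d}(\varphi-\varphi')\le1$.
\end{lemma}

\begin{proof}
The family $(\eta_k,\xi_{k+1},\xi_{k+2},\dots)$ is independent of
$(\xi_1,\dots,\xi_k)$. Thus the law of $\eta_k$ given $\xi$ depends only on
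$(\xi_j)_{j>k}$. It follows that the stationary pair $(\eta_k,\eta'_k)$ is
independent of $\xi_k$.

Let $C_k$ be the event that a box of $\Sigma_k$ covers the origin. Given $C_k$,
the position of the origin in that box is uniform. Let $C'_k\subset C_k$ be the
event that, in addition, the height difference of $\eta_{k-1}$ and $\eta'_{k-1}$
has oscillation greater than $1$ on $\Lambda_{w_k}$.
Proposition~\ref{prop:interlace} gives $\PP(C'_k)\le2^{-k}$.

The events $C_k$ are independent. By the Borel--Cantelli lemmas,
$C_k\setminus C'_k$ occurs for infinitely many $k$. For each such $k$, apply
\eqref{eq:max} to $\Sigma_{k-1},\dots,\Sigma_1$. By the choice of $w_k$, this
gives $\osc_{\Lambda_k}(\varphi-\varphi')\le1$.
\end{proof}

Choose the additive constants so that $D=\varphi-\varphi'$ has minimum $0$. Then
$D$ is a stationary field with values in $\{0,1\}$. By the ergodic theorem, the
limit
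\[
\Delta(\eta,\eta')
=\lim_{n\to\infty}\frac1{|\Lambda_n|}\sum_{x\in\Lambda_n}
\bigl(\varphi(x)-\varphi'(x)\bigr)\pmod 1
\]
exists and is translation invariant. It does not depend on the choice of the
constants. Let $\|\cdot\|$ denote distance to $\Z$, and let $\mathcal I$ be the
invariant $\sigma$-field of $(\xi,\eta,\eta')$. The gradients differ on an edge
$e$ exactly when $D$ takes both values at its endpoints. Hence:
\begin{equation}\label{eq:lip}
\PP\bigl(\eta(e)\ne\eta'(e)\mid\mathcal I\bigr)\le2\|\Delta\|.
\end{equation}

\begin{theorem}\label{thm:circle}
There is a measurable function $\theta(\xi,\eta)\in\R/\Z$ such that
\begin{equation}\label{eq:theta}
\theta(\xi,\eta)-\theta(\xi,\eta')=\Delta(\eta,\eta')
\qquad\text{almost surely}.
\end{equation}
For every such $\theta$, the field $\eta$ is a function of $(\xi,\theta)$.
Moreover, $(\xi,\eta)$ is a group extension of $\xi$ by a closed subgroup of
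$\R/\Z$.
\end{theorem}

\begin{proof}
Realize $\eta'$ as $s(\xi,\omega)$, where $\omega$ is an independent uniform
variable. By Fubini's theorem, there is a value $\omega_0$ for which
\[
\theta(\xi,\eta)=\Delta\bigl(\eta,s(\xi,\omega_0)\bigr)
\]
exists almost surely. Additivity of spatial averages gives \eqref{eq:theta}.

Now let $\theta$ be any solution of \eqref{eq:theta}. Fix $\delta>0$, and let
$E=\{\|\Delta\|<\delta\}$. This event has positive probability, since the two
angles are conditionally i.i.d.\ in a compact space. It is invariant, so
ergodicity gives $\PP(E\mid\xi,\eta)=\PP(E)$. For $f(\eta)=\mathbf 1\{\eta(e)=k\}$,
set
\[
\hat f=\frac{\E[f(\eta')\mathbf 1_E\mid\xi,\eta]}{\PP(E)}.
\]
By \eqref{eq:theta} and conditional independence, $\hat f$ is a function of
$(\xi,\theta)$. By \eqref{eq:lip},
\[
\E|f(\eta)-\hat f|\le\PP\bigl(\eta(e)\ne\eta'(e)\mid E\bigr)\le2\delta.
\]
Letting $\delta\to0$ shows that $\eta$ is a function of $(\xi,\theta)$.

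Since $\Delta$ is invariant, $\theta\circ T^v-\theta$ takes the same value on the
two conditionally independent copies. It is therefore a function of $\xi$, and
(E2) gives the last assertion.
\end{proof}

\section{On localization}\label{sec:loc}

Let $\cT_\Lambda$ be generated by the differences $\varphi(x)-\varphi(y)$ with
$x,y\notin\Lambda$, and let $\cT=\bigcap_\Lambda\cT_\Lambda$ be the tail
$\sigma$-field. For an integrable function $f$ of the gradient, the Gibbs
property and reverse martingale convergence give
\begin{equation}\label{eq:tail}
\gamma_{\Lambda_n}^\varphi[f]=\E[f\mid\cT_{\Lambda_n}]
\longrightarrow\E[f\mid\cT]
\qquad\text{almost surely and in }L^1.
\end{equation}

\begin{lemma}\label{lem:indep}
Let $\nu,\nu'$ be phases of the same slope. For every $n$ there is a coupling
$(\varphi,\varphi')$ of $\nu,\nu'$ under which the two tail $\sigma$-fields are
independent and
\[
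\PP\bigl(\osc_{\Lambda_{n+r}}(\varphi-\varphi')\le1\bigr)\ge1-1/n.
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:interlace} to independent $\alpha,\beta$, and take
$(T^xS\alpha,T^xS\beta)$. These functions differ at finitely many sites from the
independent pair $(T^x\alpha,T^x\beta)$.
\end{proof}

Set
\[
p_\Lambda(\alpha)=\max_k\gamma_\Lambda^\alpha\bigl(\psi(0)=k\bigr).
\]
When this quantity is small, interlacing boundary conditions produce almost the
same gradients near the origin.

\begin{lemma}\label{lem:agree}
Let $0,x\in\Lambda$ and $\alpha\le\beta\le\alpha+1$ on $\partial\Lambda$. Put $0$
first in the ordering, and set $D=S\beta-S\alpha$. For every $M>0$,
\[
\PP\bigl(D(x)\ne D(0)\bigr)
\le(4M+2)\,p_\Lambda(\alpha)
+\frac1M\,\gamma_\Lambda^\alpha\bigl[|\psi(x)-\psi(0)|\bigr].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:max}, $D\in\{0,1\}$ on $\Lambda$. On the support of $S\alpha(0)$,
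define
\[
b(k)=\gamma_\Lambda^\alpha\bigl[\psi(x)-\psi(0)\mid\psi(0)=k\bigr].
\]
Comparing $\alpha$ with $\alpha+1$ shows that $b$ is nonincreasing. Thus
$J=\{k:|b(k)|\le M\}$ is an interval. Suppose that $k-1,k+1\in J$.

Given $S\alpha(0)=k$ and $D(0)=0$, the bound $\beta\le\alpha+1$ shows that $D(x)$
has mean at most $b(k-1)-b(k)$. Given $S\alpha(0)=k$ and $D(0)=1$, the bound
$\beta\ge\alpha$ shows that $1-D(x)$ has mean at most $b(k)-b(k+1)$. These values
of $k$ therefore contribute at most
\[
p_\Lambda(\alpha)\sum_k\bigl(b(k-1)-b(k+1)\bigr)\le4M\,p_\Lambda(\alpha).
\]
The endpoints of $J$ contribute at most $2p_\Lambda(\alpha)$. Markov's inequality
bounds $\PP(S\alpha(0)\notin J)$ by the last term in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\Lambda\subset\Lambda'$ we have
$p_{\Lambda'}\le\E[p_\Lambda\mid\cT_{\Lambda'}]$. Hence $p_{\Lambda_n}(\varphi)$
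converges almost surely to a tail variable $p$. Any two exhaustions by boxes can
be interleaved along subsequences, so they give the same limit. Consequently,
\[
p\circ T^x\le(2M+1)\,p+\PP\bigl(|\varphi(x)-\varphi(0)|>M\mid\cT\bigr).
\]
Letting $M\to\infty$ shows that $\{p=0\}$ is invariant. By ergodicity, there are
two cases.

\medskip
\noindent\emph{Case 1: $p=0$ almost surely.}
For $x\notin\Lambda_n$ and every $k$,
\[
\PP\bigl(\varphi(x)-\varphi(0)=k\bigr)\le\E\,p_{\Lambda_n}\longrightarrow0.
\]
Thus $\nu$ is delocalized.

Let $\nu'$ be any phase of slope $u$, possibly $\nu$ itself. Let $f$ be a bounded
function of finitely many increments. Use the $n$-th coupling of
Lemma~\ref{lem:indep}. On the interlacing event, add a constant to $\varphi'$ and
apply Lemma~\ref{lem:agree} with $\alpha=\varphi$. Letting $n\to\infty$ and then
$M\to\infty$, we obtain:
\[
\E\,\bigl|\gamma_{\Lambda_n}^\varphi[f]-\gamma_{\Lambda_n}^{\varphi'}[f]\bigr|
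\longrightarrow0.
\]
By \eqref{eq:tail}, independent samples of $\E_\nu[f\mid\cT]$ and
$\E_{\nu'}[f\mid\cT]$ are almost surely equal. Both are therefore the same
constant. Hence $\nu'=\nu$, and $\cT$ is trivial.

In particular, $\nu$ is mixing, and so is the system $(\xi,\eta)$. By
Theorem~\ref{thm:circle} and (E3), this system is Bernoulli. By (E1), so is
$\nu$. This gives all the conclusions of (a).

\medskip
\noindent\emph{Case 2: $p>0$ almost surely.}
Let $m_\Lambda(x)$ be the mean of $\psi(x)$ under $\gamma_\Lambda^\varphi$, and
let $v_\Lambda$ be the variance of $\psi(0)$. The law of $\psi(0)$ is
log-concave. Its mass at distance $\lceil2/p_\Lambda\rceil$ from a mode is at
most $p_\Lambda/2$, and it decays geometrically from there. Hence
$v_\Lambda\le C/p_\Lambda^2$.

For boxes $\Lambda\subset\Lambda'$, the law of total variance gives
\begin{equation}\label{eq:totalvar}
v_{\Lambda'}=\E[v_\Lambda\mid\cT_{\Lambda'}]
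+\E\bigl[(m_\Lambda(0)-m_{\Lambda'}(0))^2\mid\cT_{\Lambda'}\bigr].
\end{equation}
Truncating $v_\Lambda$ and letting $\Lambda'\uparrow\Z^d$, we find
$\E[v_\Lambda\mid\cT]\le C/p^2$. Now condition \eqref{eq:totalvar} on $\cT$. The
variables $\E[v_\Lambda\mid\cT]$ increase to a finite limit, so $m_\Lambda(0)$
converges in probability as $\Lambda\uparrow\Z^d$. The limit does not depend on
the exhaustion. By stationarity, we obtain a function
$m(x)=\lim_\Lambda m_\Lambda(x)$. The map $\varphi\mapsto m$ commutes with
translations and with adding integers. By \eqref{eq:tail},
\[
m(x)-m(0)=\E[\varphi(x)-\varphi(0)\mid\cT].
\]

Use the $n$-th coupling of Lemma~\ref{lem:indep}, with $\nu'=\nu$. On the
interlacing event, \eqref{eq:max} shows that the two values of
$m_{\Lambda_n}(x)-m_{\Lambda_n}(0)$ differ by at most $1$. Letting $n\to\infty$,
we see that two independent samples of $m(x)-m(0)$ differ by at most $1$. Their
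mean is $u\cdot x$. Hence:
\[
|m(x)-m(0)-u\cdot x|\le1\qquad(x\in\Z^d).
\]
We may therefore define
\[
\hat\chi(\varphi)=\sup_x\bigl(m(x)-u\cdot x\bigr),
\qquad
Y(x)=\varphi(x)-u\cdot x-\hat\chi(\varphi).
\]
Then:
\[
\hat\chi(\varphi+c)=\hat\chi(\varphi)+c,
\qquad
\hat\chi(T^v\varphi)=\hat\chi(\varphi)+u\cdot v.
\]
Thus $Y$ is a stationary field determined by $\nabla\varphi$. Since
$\varphi(x)-\varphi(0)-u\cdot x=Y(x)-Y(0)$, the phase is localized.

Let $\chi=\hat\chi\bmod1$. By ergodicity, $\chi$ lies in a fixed coset of $G_u$.
After subtracting a constant, it is uniform on $G_u$ by stationarity. For
$k\in\Z$, translations multiply $\E[e^{2\pi ik\chi}\mid\xi]$ by constants. Since
$\xi$ is mixing, this conditional expectation is constant. Hence $\chi$ is
independent of $\xi$.

It remains to identify $\chi$ with the angle of Theorem~\ref{thm:circle}. For the
pair of Lemma~\ref{lem:global},
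\[
\varphi-\varphi'=Y-Y'+\hat\chi(\varphi)-\hat\chi(\varphi').
\]
In almost every ergodic component of the pair, both marginals equal $\nu$. Hence
$Y(0)$ and $Y'(0)$ have the same law there. Their difference is bounded there,
since $Y-Y'$ has oscillation at most $1$ and its infimum is invariant. Truncating
both variables at $\pm M$ and letting $M\to\infty$ shows that the difference has
mean zero. The ergodic theorem now gives
\[
\Delta(\eta,\eta')=\chi(\eta)-\chi(\eta').
\]
By Theorem~\ref{thm:circle}, $\eta$ is a function of $(\xi,\chi)$. This function
is equivariant by joint stationarity. This gives all the conclusions of (b).

\medskip
The two cases are thus exactly delocalization and localization. In the second
case, if $u\in\Z^d$, then $G_u$ is trivial and $\nu$ is Bernoulli by (E1). If
$u\notin\Z^d$, then $e^{2\pi i\chi}$ is a nonconstant eigenfunction, and $\nu$ is
not Bernoulli.
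\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planar}]
Sheffield~\cite[Chapter~9]{Sheffield} proved the following for these planar
potentials. If an ergodic gradient Gibbs measure of non-extreme slope is the
gradient of a Gibbs probability measure on height functions, then its slope lies
in $\Z^2$.

Let $\nu$ be a localized phase. Define $m$ along a subsequence of boxes for which
the convergence is almost sure. Then $\hat\chi$ is unchanged by finite
modifications of $\varphi$. Fix the additive constant of $\varphi$ by requiring
$\hat\chi(\varphi)\in[0,1)$. Resampling in a finite set preserves both this
normalization and $\nu$. Hence the law of $\varphi$ is a Gibbs probability
measure, and $u\in\Z^2$. By Theorem~\ref{thm:main}, every phase is Bernoulli.
\end{proof}

\end{document}
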